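# Odd and even teams: when a memoryless spacing controller exists for target tracking by constant-speed UAVs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether $n\ge3$ fixed-wing unmanned aerial vehicles (UAVs), modelled as constant-speed unicycles, can be drawn together from arbitrary spacings without disturbing the tracking of a target by their centroid. The feedback must be locally Lipschitz and memoryless. We assume that the target has a constant nonzero velocity and is slower than every vehicle, and that no vehicle is faster than the others combined. We give a necessary and sufficient condition, both for exact tracking and for a prescribed tolerance on the velocity error. Its decisive part is the vanishing of a signed count of aligned heading configurations. For a common speed $v$ and exact tracking, a controller exists precisely when $n$ is odd and the target speed is not an odd multiple of $v/n$. When the condition fails, no such feedback reduces the worst-case spacing, at any scale or over any horizon. When it holds, we construct a smooth controller that respects any given turning-rate limit. One internal angle makes the signed count irrelevant. With sufficient gain and a small initial velocity error, the construction also handles targets of bounded acceleration whose speed stays inside an interval where the condition holds.

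## I. Introduction

### A. Background and motivation

A fixed-wing aircraft at its nominal airspeed cannot slow down to stay above a slow target. A team can instead place its centroid on the target while the individual aircraft circle or weave. Two tasks then compete for the same steering inputs: the centroid must follow the target, and the aircraft must remain near the centroid.

Sun, Garcia de Marina, Anderson and Yu [1] assign these tasks to a velocity controller and a spacing controller. They show that the second leaves the first undisturbed if it takes values in the kernel of a heading-dependent matrix $A$. They also report that designing such a spacing controller explicitly is open, even for identical speeds [1, Sec. IV.B]. Their three aircraft therefore flew a law that does not lie in the kernel.

We ask a prior question: *does the missing controller exist?* The kernel gains a dimension with each added vehicle, so larger teams might be expected to have an easier task. In fact, for all but finitely many target speeds in $(0,v)$, the answer is yes for three aircraft of speed $v$, no for four, and yes again for five.

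### B. Related papers

Circular motion was stabilized for unit-speed vehicles in [2] and for non-identical speeds in [3]. The division into velocity matching and spacing is due to Klein and Morgansen [4] and was developed in [5], [6] and [1]. We know of no earlier criterion for the existence of a spacing law in the kernel of $A$.

Topological obstructions to continuous feedback go back to Brockett [7]. The closest work is that of Kvalheim and Koditschek [8], who show that sets of nonzero Euler characteristic cannot be stabilized or made safe without creating equilibria. Further necessary conditions appear in [9], [10]. Our impossibility proof adapts their mechanism. Those results do not supply a controller when the obstruction vanishes. That time dependence can remove such obstructions is familiar from Coron [11].

The headings that give a prescribed centroid velocity form a planar polygon space. Its components [12], [13] and homology [14] are known, so the exact-tracking case of our Euler characteristic formula is not new.

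Our construction borrows four ideas:

- disjoint transversal discs from Wilson [15];
- spreading orbits by conjugation from Fathi and Herman [16];
- lingering on favourable headings from chemotaxis-inspired control [17];
- a Lyapunov correction from averaging theory [18].

### C. Contributions and paper organization

The main contribution is an exact existence criterion (Theorem 1). Apart from two elementary requirements, the Euler characteristic is the *only* obstruction: whenever it vanishes, a smooth and bounded controller exists (Theorem 2). This controller can be combined with the velocity controller of [1] for time-varying target velocities (Theorem 3). It is given by a formula involving one vector field, which is fixed offline. That field has a closed form for $n=3$. For larger $n$ we construct it geometrically and give no closed form.

Section II formulates the problem. Section III states the criterion and proves necessity, and Section IV constructs the controllers. Section V evaluates the criterion for two families of teams. Section VI concludes.

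## II. Preliminaries and problem description

### A. Notations

We write $\mathbb T^n$ for the $n$-torus, $\langle x,y\rangle=\mathrm{Re}(\bar x^Ty)$ for the real scalar product on $\mathbb C^n$, and $\mathbf 1=(1,\dots,1)^T$. Let $E=\{q\in\mathbb C^n:\sum_kq_k=0\}$. The Euler characteristic is $\chi$, and the flow of a vector field $X$ is $X^t$. Besides textbook topology, we use two facts.

**(F1)** [12], [13]. Consider closed planar polygons with prescribed side lengths, each shorter than the sum of the others, up to orientation-preserving isometry. This space is nonempty. It is connected if the second and third longest sides together are at most half the perimeter. Otherwise it has two components, exchanged by reflection.

**(F2)** (Hopf; see [8, Lemma 1]). A compact connected manifold with $\chi=0$ carries a smooth nowhere-zero vector field that points strictly inward along the boundary, if there is one.

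### B. Vehicle models

Vehicle $k\in\{1,\dots,n\}$ has position $r_k\in\mathbb C$, constant speed $v_k$ and heading $\theta_k$:

$$\dot r_k=z_k:=v_ke^{i\theta_k},\qquad \dot\theta_k=u_k .$$

As in [1], collisions are ignored. The centroid $\hat r=\frac1n\sum_k r_k$ has velocity $\Phi(\theta)=\frac1n\sum_kz_k$. The matrix $A$ of [1] is the derivative of $\Phi$, that is, $Au=\frac1n\sum_kiz_ku_k$. It has rank two unless the configuration is *aligned*, meaning that all $z_k$ lie on one line through the origin.

Except in Section IV.C, the target has a constant velocity $w$, taken real and positive. We assume

$$n\ge3,\qquad 0<w<v_{\min},\qquad 2v_{\max}\le\textstyle\sum_kv_k. \tag{1}$$

The speed conditions are those of [1, Proposition 1], with $w=0$ and $w=v_{\min}$ excluded. The relative positions $q_k=r_k-r_{\rm target}$ obey

$$\dot q=d(\theta):=z-w\mathbf 1,\qquad\dot\theta=u. \tag{2}$$

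Since $w<v_{\min}$, the vector $d$ never vanishes.

### C. Problem formulation

Let $\bar v=\frac1n\sum_kv_k$. The largest possible velocity error is $\bar v+w$. Fix a tolerance $0\le\varepsilon<\bar v+w$ and set

$$N_\varepsilon=\{\theta\in\mathbb T^n:|\Phi(\theta)-w|\le\varepsilon\}.$$

Put $Q=E$ if $\varepsilon=0$, and $Q=\mathbb C^n$ otherwise. Thus $E\times N_0$ is the set of exact-tracking states. The sets $N_\varepsilon$ are sublevel sets of the Lyapunov function $V=\frac12|\Phi-w|^2$ used in [1].

A *memoryless law* is a locally Lipschitz map $u:Q\times\mathbb T^n\to\mathbb R^n$. It may be centralized and unbounded, and it may depend on all the parameters. It is *admissible* if $Q\times N_\varepsilon$ is forward invariant. For $\varepsilon=0$ and $A$ of full rank on $N_0$, this is the kernel condition $Au=0$ of [1, Lemma 3], imposed only at exact-tracking states.

We consider two goals for the solutions starting in $Q\times N_\varepsilon$.

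- The law **gathers** the team if, for some $R$, all of them satisfy $\limsup_{t\to\infty}\|q(t)\|\le R$.
- The law **contracts** the team if, for some $R,T>0$, $\|q(0)\|\le R$ implies $\|q(T)\|<R$.

Contraction asks only that the worst-case spacing improve by some amount, at one scale and over one horizon.

## III. Controller design phase I: Deciding existence

### A. Conditions on the speeds

For $s\in\{\pm1\}^n$, let $\theta^s$ be the aligned configuration with $z_k=s_kv_k$, and let $p_s=\frac1n\sum_ks_kv_k$ be its centroid velocity. Define

$$I=\sum_{s:\ |p_s-w|>\varepsilon}s_1s_2\cdots s_n\,\bigl(\operatorname{sgn}(w-p_s)\bigr)^{n-1}. \tag{3}$$

This is a signed count of the undesired equilibria of the velocity controller in [1, Theorem 1] that lie outside the tolerance. Consider three conditions.

- **(C1)** For each component $C$ of $N_\varepsilon$ and each nonzero $\xi\in Q$, some $\theta\in C$ has $\langle\xi,d(\theta)\rangle<0$.
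- **(C2)** $|p_s-w|\ne\varepsilon$ for every $s$.
- **(C3)** $I=0$.

**Theorem 1.** *Assume (1) and $0\le\varepsilon<\bar v+w$. The following are equivalent.*

1. *Some admissible memoryless law gathers the team.*
2. *Some admissible memoryless law contracts the team.*
3. *Conditions (C1), (C2) and (C3) hold.*

Condition (C1) says that an offset in any direction can be reduced, which any steering strategy would need. Condition (C2) excludes finitely many target speeds. The price of having no memory is (C3). For $\varepsilon=0$ and odd $n$ it follows from (C2), since then $I=\sum_ss_1\cdots s_n=0$.

We prove $1\Rightarrow2\Rightarrow3$ in this section. The implication $3\Rightarrow1$ is contained in Theorem 2.

### B. The set of permitted headings

**Lemma 1.**

(a) *Every component of $N_\varepsilon$ meets $N_0$. There is either one component, or two exchanged by $\theta\mapsto-\theta$.*

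(b) *Under (C2), $N_\varepsilon$ is a compact manifold with $\chi(N_\varepsilon)=-I$. It has dimension $n-2$ if $\varepsilon=0$, and dimension $n$, with boundary, otherwise.*

(c) *If $|p_s-w|=\varepsilon$, every admissible law has $u(q,\theta^s)=0$ for all $q\in Q$.*

*Proof.* At a critical point of $V$ with $V>0$, every $z_k$ lies on the real line spanned by $\Phi-w$. So do $\Phi$ and $w$, and the point is therefore some $\theta^s$. Conversely, every $\theta^s$ is critical. With $a_k=s_kv_k$,

$$\Phi(\theta^s+x)=p_s+\frac in\sum_ka_kx_k-\frac1{2n}\sum_ka_kx_k^2+O(\|x\|^3). \tag{4}$$

For $p_s\neq w$, the Hessian of $V$ at $\theta^s$ and its determinant are thus

$$H_s=\frac{w-p_s}{n}\operatorname{diag}(a)+\frac{aa^T}{n^2},\qquad \det H_s=\frac{w\,(w-p_s)^{n-1}}{n^n}\prod_ka_k\neq0. \tag{5}$$

By (1), $s$ has at least two plus signs if $p_s\ge w$, and at least one minus sign if $p_s\le w$.

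Each $H_s$ has a negative eigenvalue. If its diagonal summand has two negative entries, take a nonzero vector in $a^\perp$ supported on them. The only other case is $p_s<w$ with a single minus sign, where $\det H_s<0$.

Each $H_s$ with $s\ne-\mathbf 1$ also has a positive eigenvalue. If $p_s>w$, then $\mathbf 1^TH_s\mathbf 1=wp_s>0$. If $p_s<w$ and $s_k=1$, the $k$th diagonal entry is positive.

(a) From every point with $V>0$ there is therefore a curve along which $V$ decreases. Hence the minimum of $V$ on each component of $N_\varepsilon$ is zero. The set $N_0$ is the space of polygons with sides $v_1,\dots,v_n,nw$, and reflection preserves $N_\varepsilon$. The claim follows from (F1).

(b) For $\varepsilon>0$, the level $\varepsilon^2/2$ is regular and the critical points above it are nondegenerate. Morse theory gives

$$0=\chi(\mathbb T^n)=\chi(N_\varepsilon)+\sum_{|p_s-w|>\varepsilon}\operatorname{sgn}\det H_s=\chi(N_\varepsilon)+I.$$

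For $\varepsilon=0$, (C2) says that $w$ is a regular value of $\Phi$. For small $\delta>0$, $N_\delta$ is then the product of $N_0$ and a disc, and the same formula follows.

(c) We first exhibit a manifold $Z$ through $\theta^s$ and a function $F$ on $Z$ with a nondegenerate saddle there.

If $\varepsilon>0$, take $Z=\mathbb T^n$ and $F=V-\varepsilon^2/2$. Here $s\ne-\mathbf 1$ because $\varepsilon<\bar v+w$.

If $\varepsilon=0$, take $Z=\{\mathrm{Im}\,\Phi=0\}$ near $\theta^s$ and $F=\mathrm{Re}\,\Phi-w$. By (4), $Z$ has tangent space $a^\perp$, on which the Hessian of $F$ is $-\frac1n\sum a_kx_k^2$. With respect to the form $\sum a_kx_k^2$, this space is the orthogonal complement of $\mathbf 1$, and the form takes the value $nw>0$ at $\mathbf 1$. As $s$ has at least two plus signs and a minus sign, the restriction is nondegenerate and indefinite.

In Morse coordinates on $Z$, write $F=y^T\Gamma y$. Fix $q$. At each small $y$ on the cone $y^T\Gamma y=0$, admissibility forces $u$ to be tangent to $Z$, with $y^T\Gamma u(q,y)\le0$. Replace $y$ by $\pm ty$, divide by $t$, and let $t\downarrow0$. This gives $y^T\Gamma u(q,0)=0$. The null cone of an indefinite form spans the space, so $u(q,0)=0$. ∎

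### C. Necessity of the conditions

The next lemma is a variant of the argument in [8]. The ball in it need not be forward invariant.

**Lemma 2.** *Let $C$ be a compact manifold, possibly with boundary, with $\chi(C)\ne0$. Let $\phi$ be a continuous semiflow on $\mathbb R^m\times C$, and write $B=\{\|x\|\le R\}\times C$ and $B^\circ=\{\|x\|<R\}\times C$. If $\phi_T(B)\subset B^\circ$ for some $T>0$, then $\phi$ has an equilibrium.*

*Proof.* The set of $t>0$ with $\phi_t(B)\subset B^\circ$ is nonempty, open and closed under addition. It therefore contains a half-line.

Let $U$ be the set of points whose orbit meets $B^\circ$. It is open and forward invariant, and it contains $B$. Each compact subset of $U$ is mapped into $B^\circ$ at all large times. Hence $H_*(B)\to H_*(U)$ is surjective. It is also injective, because $B\subset\mathbb R^m\times C$ is a homotopy equivalence. Thus $\chi(U)=\chi(C)$.

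For $y\in U$, let $x_y(t)$ be the $\mathbb R^m$-component of $\phi_t(y)$, and put

$$\Lambda(y)=\sup_{t\ge0}e^t\max\{\|x_y(t)\|-R,0\}.$$

Locally the supremum can be taken over a fixed bounded interval, so $\Lambda$ is continuous. Also $\Lambda(\phi_ty)\le e^{-t}\Lambda(y)$.

Choose $\kappa>0$ with $\{\|x\|\le R+\kappa\}\times C\subset U$. Then $P=\{\Lambda\le\kappa\}$ is a closed subset of this compact set and is forward invariant. Since $\Lambda$ strictly decreases where it is positive, the first entry time into $P$ is continuous on $U$. So $P$ is a deformation retract of $U$, and hence a compact Euclidean neighbourhood retract with $\chi(P)\ne0$.

Each $\phi_t|_P$ is homotopic to the identity. By the Lefschetz theorem, $\phi_{2^{-j}}$ has a fixed point $y_j\in P$. A limit point of $(y_j)$ is fixed at all dyadic times, so it is an equilibrium. ∎

*Proof of $1\Rightarrow2$ in Theorem 1.* Solutions of (2) exist for all time because $d$ is bounded. Let $\phi$ be the closed-loop semiflow on $Q\times N_\varepsilon$. Let $B_0=\{\|q\|\le R_0\}\times N_\varepsilon$, with $R_0$ larger than the gathering radius.

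By compactness, there is $T_0$ such that every orbit from $B_0$ visits $B_0^\circ$ at some time in $[1,T_0]$. All these orbits therefore stay in the compact set $\phi([0,T_0]\times B_0)$. Choose a larger ball $B_1$ such that $B_1^\circ$ contains this set. By compactness again, every orbit from $B_1$ visits $B_0^\circ$ before a common time $T$. Hence $\phi_T(B_1)\subset B_1^\circ$. ∎

*Proof of $2\Rightarrow3$.* Let an admissible law contract the team at radius $R$.

If (C1) fails for a component $C$ and a unit vector $\xi$, start with $\theta(0)\in C$ and $q(0)=R\xi$. Then $\langle\xi,q(t)\rangle\ge R$ for all $t$, a contradiction.

If (C2) fails at $s$, start at $\theta^s$ with $q(0)=R\,d(\theta^s)/\|d(\theta^s)\|$. By Lemma 1(c) the headings never change, so $\|q\|$ increases, again a contradiction.

Finally, suppose that (C2) holds and $I\ne0$. By Lemma 1(a) and (b), each component $C$ has $\chi(C)\ne0$. Lemma 2, applied on $Q\times C$, gives an equilibrium of (2). This is impossible because $d$ never vanishes. ∎

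### D. Discussion

**Remark 1.** Filters and integrators do not help. Suppose that the law has locally Lipschitz, time-invariant internal dynamics with state $\zeta\in\mathbb R^m$, and that the closed loop is forward complete. Require admissibility for every $\zeta(0)$, and gathering or contraction of $(q,\zeta)$. The proofs above apply with $x=(q,\zeta)$, so (C1)–(C3) remain necessary.

**Remark 2.** One option considered in [1] is to project its beacon law onto $\ker A$. With the beacon on the target and (C2) in force, this is an admissible memoryless law near $N_0$. When $I\ne0$, it cannot contract the team for any gains. Theorem 1 does not address discontinuous laws, almost-global gathering, or bounds that grow with the initial spacing.

## IV. Controller design phase II: Constructing the spacing control

The headings will follow a fixed vector field along which every orbit passes headings that reduce any given offset. Feedback only sets the pace: slow while the offset shrinks, and fast while it grows.

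### A. A vector field whose orbits all visit prescribed sets

**Lemma 3.** *Let $C$ be a compact connected manifold, possibly with boundary, with $\chi(C)=0$. Let $O_1,\dots,O_m\subset C$ be nonempty open sets. There is a smooth vector field $X$ on $C$, pointing strictly inward along the boundary, such that every forward orbit meets every $O_j$.*

*Proof.* If $\dim C=1$, then $C$ is a circle and any nowhere-zero field works. Let $\dim C\ge2$, and take $X_0$ from (F2).

The compact set $X_0^1(C)$ lies in the interior of $C$. Choose finitely many interior flow boxes $\{\|y\|<2\}\times(-h,h)$, in which $X_0=\partial/\partial t$, such that their parts $\{\|y\|<1\}\times(-h,0)$ cover $X_0^1(C)$. The height $h$ may depend on the box.

We place pairwise disjoint closed discs transverse to $X_0$, each with a label in $\{1,\dots,m\}$. Treat the pairs (box, label $j$) one at a time. For $\|y\|\le1$, the finitely many earlier discs meet $\{y\}\times(0,h)$ in a discrete set, by transversality. Some point of this segment therefore has a small cylindrical neighbourhood, within $\{\|y\|<2\}\times(0,h)$, whose closure misses them. The open bases of finitely many such cylinders cover $\{\|y\|\le1\}$. Take a closed horizontal cross-section of each, at distinct heights, and label these discs $j$.

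Every forward orbit of $X_0$ runs along a segment $\{y\}\times(0,h)$ with $\|y\|<1$ in some box. It therefore meets a disc of each label.

The interior of $C$ is connected and has dimension at least two. Hence some diffeomorphism $\Psi_1$, compactly supported in the interior, sends the centre of every disc labelled $j$ into $O_j$. It also sends a neighbourhood of that centre into $O_j$.

Each disc is convex in its chart. Flowing along radial fields, cut off in disjoint neighbourhoods of the discs, gives a diffeomorphism $\Psi_0$ that shrinks each disc into the chosen neighbourhood of its centre. Then $\Psi=\Psi_1\circ\Psi_0$ maps every disc labelled $j$ into $O_j$ and is the identity near the boundary. Take $X=\Psi_*X_0$. ∎

### B. Tracking a target with constant velocity

Fix a smooth map $\sigma$ from $\mathbb C^n$ to its closed unit ball, with $\sigma(x)=x/\|x\|$ for $\|x\|\ge1$. The next lemma includes a disturbance $\nu$, which will later be the velocity controller.

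**Lemma 4.** *Let $X$ be a smooth vector field on a torus, and $N$ a compact forward invariant set. Let $d$ be a smooth map from the torus to $\mathbb C^n$ that sends $N$ into a subspace $Q$. Suppose that, for each unit $\xi\in Q$, every forward orbit in $N$ contains a point where $\langle\xi,d\rangle<0$.*

*Then there are $\beta,\mu,c,\rho>0$ such that, for every $K>0$, each solution in $Q\times N$ of*

$$\dot q=d(\theta),\qquad\dot\theta=K\exp\bigl(\beta\langle\sigma(Kq),d(\theta)\rangle\bigr)X(\theta)+\nu(t),\qquad\|\nu(t)\|\le\mu K,$$

*satisfies*

$$\|q(t)\|\le\max\{\|q(0)\|-ct,\,0\}+\rho/K. \tag{6}$$

*Proof.* Write $f_\xi=\langle\xi,d\rangle$ and $D=\max\|d\|$. By compactness there are $\delta,\ell,L>0$ with the following property. For every unit $\xi\in Q$ and every $\theta\in N$, we have $f_\xi(X^\tau\theta)\le-2\delta$ for all $\tau$ in some subinterval of $[0,L]$ of length $\ell$.

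Put $\beta=L/(\ell\delta)$. The function $xe^{-\beta x}$ is at most $1/\beta$ everywhere, and at most $-\delta$ for $x\le-\delta$. Taking $x=f_\xi+\delta$ along the orbit gives

$$\int_0^L(f_\xi+\delta)e^{-\beta f_\xi}\,d\tau\le e^{\beta\delta}\Bigl(\frac L\beta-\ell\delta\Bigr)=0. \tag{7}$$

The field $Y_\xi=e^{\beta f_\xi}X$ has the same orbits as $X$, with time $dt=e^{-\beta f_\xi}d\tau$. By (7), each of its forward orbits in $N$ splits into time intervals of length at most $Le^{\beta D}$ on which $\int(f_\xi+\delta)\,dt\le0$. Therefore

$$\int_0^Tf_\xi(Y_\xi^t\theta)\,dt\le-\delta T+(D+\delta)Le^{\beta D}.$$

Fix $T$ so large that the right side is at most $-\delta T/2$. Define the smooth function

$$g(\xi,\theta)=\int_0^T\Bigl(1-\frac tT\Bigr)f_\xi(Y_\xi^t\theta)\,dt.$$

Integration by parts gives, on $N$,

$$f_\xi+\partial_\theta g\cdot Y_\xi=\frac1T\int_0^Tf_\xi(Y_\xi^t\theta)\,dt\le-\frac\delta2. \tag{8}$$

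Let $G>0$ bound $|g|$, $\|\partial_\theta g\|$ and $\|\partial_\xi g\|$ for unit $\xi$. Where $K\|q\|\ge1$, set $\xi=q/\|q\|$ and

$$W=\|q\|+g(\xi,\theta)/K.$$

Since $\|\dot\xi\|\le D/\|q\|$, inequality (8) yields

$$\dot W\le-\frac\delta2+\frac{G\|\nu\|}{K}+\frac{GD}{K\|q\|}.$$

Take $\mu=\delta/(8G)$, $c=\delta/4$ and $\rho_0=\max\{1,8GD/\delta\}$. Then $\dot W\le-c$ whenever $K\|q\|\ge\rho_0$.

If $K\|q(t)\|>\rho_0$, let $t_0$ be the last earlier time at which $K\|q\|=\rho_0$, or $t_0=0$ if there is none. Then

$$\|q(t)\|\le\|q(t_0)\|-c(t-t_0)+2G/K.$$

This proves (6) with $\rho=\rho_0+2G$. ∎

**Theorem 2.** *Assume (1), $0\le\varepsilon<\bar v+w$ and (C1)–(C3). There are a smooth vector field $X$ on $\mathbb T^n$ and $\beta,c,\rho>0$ such that, for every $K>0$, the law*

$$u=K\exp\bigl(\beta\langle\sigma(Kq),d(\theta)\rangle\bigr)X(\theta) \tag{9}$$

*is admissible and all solutions in $Q\times N_\varepsilon$ satisfy (6). If only (C1) and (C2) hold, the same is true of a smooth law with one internal angle $\psi\in\mathbb S^1$, for every $\psi(0)$.*

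*Proof.* By Lemma 1, each component $C$ of $N_\varepsilon$ is a compact manifold with $\chi(C)=0$. By (C1) and compactness of the unit sphere of $Q$, there are finitely many nonempty open sets $O_j\subset C$ such that, for each unit $\xi$, the function $\langle\xi,d\rangle$ is negative throughout some $O_j$.

Apply Lemma 3 on each component and extend $X$ smoothly to $\mathbb T^n$. The law (9) is a positive multiple of $X$, so it is admissible. Lemma 4 with $\nu=0$ gives (6).

Without (C3), apply the same argument to $N_\varepsilon\times\mathbb S^1\subset\mathbb T^{n+1}$, whose components have $\chi=0$. The last entry of (9) is then $\dot\psi$. ∎

This completes the proof of Theorem 1.

**Remark 3.** The turning rates in (9) are at most $Ke^{\beta D}\max\|X\|$. Any limit $\Omega>0$ can therefore be met, with a final spacing $O(1/\Omega)$. This order is optimal. Indeed $|\dot q_k|\ge v_k-w$ and $|\ddot q_k|\le v_k\Omega$, so $q_k$ moves by at least $(v_k-w)^2/(2v_k\Omega)$ in every time interval of length $(v_k-w)/(v_k\Omega)$.

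Admissibility requires that a velocity error starting anywhere within the tolerance stay within it. The obstruction disappears if a positive tolerance is required only of solutions that start with no velocity error.

**Proposition 1.** *Assume (1), let $n$ be even, and let (C1) and (C2) hold for $\varepsilon=0$. For every $\delta>0$ there is a law of the form (9) under which all solutions starting in $\mathbb C^n\times N_0$ satisfy (6) and $|\Phi-w|\le\delta$ for all $t\ge0$. The constants depend on $\delta$.*

*Proof.* Choose a small $\varepsilon\in(0,\delta]$ satisfying (C2). Let $C$ be a component of $N_\varepsilon$. From a ball in the interior of $C\setminus N_0$, delete the interiors of disjoint smooth pieces, each a ball or a thickened figure eight. Their boundaries are connected and odd-dimensional. Each deletion thus keeps $C$ connected and changes $\chi$ by $-1$ or $+1$, respectively. In this way we obtain a manifold $C'$ with $\chi(C')=0$ that contains a neighbourhood of $C\cap N_0$.

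Suppose that $\langle\xi,d\rangle\ge0$ on $C'$. Write $\xi=\xi'+\alpha\mathbf 1$ with $\xi'\in E$. Condition (C1) on $N_0$ gives $\xi'=0$. Then $\langle\alpha,\Phi-w\rangle\ge0$ near $C\cap N_0$, where $\Phi$ is a submersion, so $\alpha=0$. The proof of Theorem 2 now applies to the sets $C'$. ∎

### C. Tracking a target with time-varying velocity

We now add the spacing law to the velocity controller of [1, Theorem 3]. We use the least-norm feedforward term and a distance-dependent weight in the reference velocity, as suggested there. For $\gamma,\eta>0$, put

$$b=r_{\rm target}-\hat r,\qquad\dot r_{\rm ref}=\dot r_{\rm target}+\frac{\eta b}{\sqrt{1+|b|^2}},\qquad x=\Phi-\dot r_{\rm ref}.$$

The offsets $\tilde q=r-\hat r\mathbf 1\in E$ have velocity $\tilde d(\theta)=z-\Phi\mathbf 1$. With $A^+=A^T(AA^T)^{-1}$, the control is

$$u=\underbrace{A^+\ddot r_{\rm ref}-\gamma nA^Tx}_{u^{\rm velocity}}+\underbrace{K\exp\bigl(\beta\langle\sigma(K\tilde q),\tilde d(\theta)\rangle\bigr)X(\theta)}_{u^{\rm spacing}}. \tag{10}$$

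The spacing term uses no measurement of the target.

**Theorem 3.** *Suppose that (1) and (C1)–(C3), with $\varepsilon=0$, hold for every $w\in J=[w_1,w_2]$. There are a smooth field $X$ on $\mathbb T^n$ with $AX\equiv0$, and $\beta,c,\rho>0$, with the following property.*

*Given $\gamma,\eta,a_{\max}>0$, let $K$ be sufficiently large. Consider any $C^2$ target trajectory with*

$$w_1+2\eta\le|\dot r_{\rm target}|\le w_2-2\eta,\qquad|\ddot r_{\rm target}|\le a_{\max},$$

*and any initial state with $|x(0)|\le\eta$. Under (10), the turning rates are bounded, $x\to0$, $b\to0$, and $\tilde q$ satisfies (6). If $x(0)=b(0)=0$, the centroid coincides with the target at all times.*

*Proof.* An aligned configuration has $|\Phi|=p_s$ for some $s$. By (C2), some open interval $J'\subset(0,\infty)$ containing $J$ contains no $p_s$. Let $M=\Phi^{-1}(w_1)$. Ehresmann's theorem over $J'$, followed by a common rotation of the headings, gives a diffeomorphism

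$$\Theta:\{p\in\mathbb C:|p|\in J'\}\times M\to\{\theta:|\Phi(\theta)|\in J'\},\qquad\Phi(\Theta(p,m))=p.$$

By rotational symmetry, (C1) holds for $\tilde d$ on each fibre with $|p|\in J$. The set of pairs $(p,\xi)$ with $|p|\in J$ and $\xi$ a unit vector of $E$ is compact. Each component of $M$ therefore contains finitely many nonempty open sets $O_j$ such that, for each pair, $\langle\xi,\tilde d(\Theta(p,\cdot))\rangle<0$ throughout some $O_j$.

Apply Lemma 3 on each component of $M$ and transport the field to all fibres by $\Theta$. Multiply it by a cutoff function of $|\Phi|$ that equals one on $J$ and has compact support in $J'$. The resulting $X$ satisfies $AX\equiv0$. The hypotheses of Lemma 4 hold for $\tilde d$, $Q=E$ and $N=\{|\Phi|\in J\}$.

As long as $A$ has rank two, (10) gives

$$\dot x=-\gamma nAA^Tx,\qquad\dot b=-\frac{\eta b}{\sqrt{1+|b|^2}}-x. \tag{11}$$

Hence $|x|\le\eta$, so $|\Phi-\dot r_{\rm target}|\le2\eta$ and $\theta$ stays in $N$. On this compact set, the smallest eigenvalue of $AA^T$ is bounded away from zero. The solution therefore exists for all time, and $x\to0$ exponentially. By (11), $b\to0$, and the set $x=b=0$ is invariant.

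Finally, $|\dot b|\le2\eta$ gives $|\ddot r_{\rm ref}|\le a_{\max}+2\eta^2$. So $u^{\rm velocity}$ has a bound independent of $K$, of the target and of the initial state. Once $\mu K$ exceeds this bound, Lemma 4 applies with $\nu=u^{\rm velocity}$. ∎

**Remark 4.** For $n=3$ and $\varepsilon=0$, Theorems 2 and 3 hold with

$$X=\bigl(v_2v_3\sin(\theta_3-\theta_2),\ v_3v_1\sin(\theta_1-\theta_3),\ v_1v_2\sin(\theta_2-\theta_1)\bigr)^T.$$

This field satisfies $AX=0$ and vanishes only at aligned configurations. Each component of a regular fibre is thus a single periodic orbit, and (C1) gives the hypothesis of Lemma 4.

## V. Verification of the conditions for particular teams

### A. Identical speeds

**Lemma 5.** *If all speeds equal $v$ and (C2) holds, then every component of $N_\varepsilon$ is invariant under the cyclic shift $S$ of the vehicles, and (C1) holds.*

*Proof.* By (F1), $N_0$ is connected unless $n=3$ and $w<v/3$. In that case no two headings coincide, since $|2z_j+z_k|\ge v>3w$. Their cyclic order is then locally constant and is reversed by reflection, so it distinguishes the two components. The shift preserves this order. Invariance follows for $N_0$, and hence for $N_\varepsilon$ by Lemma 1(a).

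Suppose that $\xi\in Q$ and $\langle\xi,d\rangle\ge0$ on a component $C$. On $N_0$, the $n$ cyclic shifts of $d$ sum to zero. Thus $\langle\xi,d\rangle=0$ on $C\cap N_0$. We show that $\xi=0$.

*Case $\varepsilon>0$.* The points of $C\cap N_0$ are interior minima of $\langle\xi,d\rangle$. If $\xi_k\ne0$, then $z_k=-v\xi_k/|\xi_k|$ at all of them. By shift invariance all the $z_j$ are equal there, which contradicts $w<v$.

*Case $\varepsilon=0$, $n\ge4$.* Here $C=N_0$ is invariant under all permutations. For $0<m<n$, the equation $mz+(n-m)z'=nw$ has at most two solutions with $|z|=|z'|=v$. Since $N_0$ is infinite, it contains a configuration with three distinct velocities.

Place any two of these, $z$ and $z'$, in positions $j$ and $k$, and then swap them. This gives $\langle\xi_j-\xi_k,z-z'\rangle=0$. Three distinct points of a circle are not collinear, so $\xi_j=\xi_k$. As $\xi\in E$, we get $\xi=0$.

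*Case $\varepsilon=0$, $n=3$.* It suffices to show that the real span $E'$ of $d(C)$ is $E$. It is invariant under $S$, which has no real eigenvalue on $E$. Its dimension is therefore two or four. Suppose that it is two.

The velocity $z_1$ is not constant on $C$, since otherwise shift invariance would make $C$ a point. So $d_1(C)$ contains an arc of the circle of radius $v$ about $-w$, and the first coordinate identifies $E'$ with $\mathbb C$. Under this identification, $S$ is an invertible real-linear map that preserves $d_1(C)$. It must then preserve the whole circle and fix its centre $-w\neq0$. This contradicts the absence of real eigenvalues. ∎

**Corollary 1.** *Let $n\ge3$ vehicles have the same speed $v$, and let $0<w<v$ and $0\le\varepsilon<v+w$. Put $\Sigma=\{v(n-2j)/n:0\le j\le n\}$. An admissible memoryless gathering law exists if and only if at least one of the following holds:*

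(a) *$[\varepsilon-w,\varepsilon+w]$ contains no point of $\Sigma$;*

(b) *$n$ is odd and $[w-\varepsilon,w+\varepsilon]$ contains no point of $\Sigma$.*

*Proof.* Condition (C2) says that $w\pm\varepsilon\notin\Sigma$. Since $\Sigma=-\Sigma$, it follows from either (a) or (b). Assume (C2). By Lemma 5, it remains to decide when $I=0$.

Let $j_+$ count the points of $\Sigma$ above $w+\varepsilon$, and $j_-$ those below $w-\varepsilon$. Then $0\le j_+\le n$ and $1\le j_-\le n$. Put $c_0=0$ and

$$c_m=\sum_{j<m}(-1)^j\binom nj=(-1)^{m-1}\binom{n-1}{m-1},\qquad1\le m\le n.$$

Grouping the terms of (3) by the number of minus signs gives $I=(-1)^n(c_{j_-}-c_{j_+})$. This vanishes exactly when $j_+=j_-$, or when $n$ is odd and $j_++j_-=n+1$. By symmetry, $j_-$ also counts the points above $\varepsilon-w$, so the first alternative is (a). The second is (b). ∎

For exact tracking, a law thus exists precisely when $n$ is odd and $w$ is not an odd multiple of $v/n$. Four identical aircraft have $\chi(N_0)=-6$ for $w<v/2$ and $\chi(N_0)=2$ for $w>v/2$.

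Even teams gain little from a tolerance. Since $0\in\Sigma$, no $\varepsilon\le w$ works, so the permitted velocity error must exceed the speed of the target itself. If $w<v/n$, this threshold is sharp, because every $\varepsilon\in(w,2v/n-w)$ works. If $w\ge v/n$, the interval in (a) always meets $\Sigma$, and no tolerance below the trivial bound $v+w$ works.

### B. One slower vehicle

Non-identical speeds can remove the obstruction.

**Corollary 2.** *Let $n\ge4$ be even, and let $0<w<v_1<v_2=\dots=v_n=v$. An admissible memoryless gathering law with $\varepsilon=0$ exists if and only if $[nw-v_1,nw+v_1]$ contains no odd multiple of $v$.*

*Proof.* We have $np_s=s_1v_1+mv$, where $m=s_2+\dots+s_n$ is odd. The interval lies in $(-v,(n+1)v)$ and is shorter than $2v$. It therefore contains at most one odd multiple $mv$, and this $m$ is attained by some $s$. Condition (C2) fails exactly when $mv$ is an endpoint.

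Under (C2), pair the terms of (3) that differ only in $s_1$. A pair cancels unless its $mv$ lies inside the interval. In that case both terms equal $-s_2\cdots s_n$, which is determined by $m$. Thus (C2) and (C3) both hold exactly when the interval contains no odd multiple of $v$. We verify (C1) in that case.

On $N_0$, the fast vehicles have centroid velocity $w'=(nw-z_1)/(n-1)$. The number $(n-1)|w'|$ lies in the interval, so it is not an odd multiple of $v$. The fast vehicles are therefore never aligned, and $|w'|<v$. It follows that $\theta_1$ is a submersion on $N_0$, and so it maps each component $C$ onto the circle.

Suppose that $\xi\in E$ and $\langle\xi,d\rangle\ge0$ on $C$. Fix $z_1\ne nw$. After a rotation, the corresponding slice of $C$ is a nonempty union of components of the set $N_0$ of the fast team, to which Lemma 5 applies. Averaging over cyclic shifts of the fast vehicles gives

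$$0\le\langle\xi_1,z_1-w'\rangle=\frac n{n-1}\langle\xi_1,z_1-w\rangle.$$

This holds for all but at most one $z_1$ on a circle that encloses $w$, so $\xi_1=0$. Then $\xi_2+\dots+\xi_n=0$, and Lemma 5 on one slice gives $\xi=0$. ∎

As an example, take speeds in the range flown in [1]. Four aircraft at 16 m/s admit no such law for any $w\in(0,16)$. If one of them is slowed to 10 m/s, then among target speeds $w\in(0,10)$ a law exists exactly for

$$w\in(0,\,1.5)\cup(6.5,\,9.5)\ \text{m/s}.$$

## VI. Conclusion

Under the speed assumptions (1), we have determined when a locally Lipschitz memoryless law can gather constant-speed vehicles while preserving the tracking of a constant-velocity target. Beyond two elementary conditions, the answer is decided by a signed count of aligned configurations. For exact tracking, the count never obstructs an odd team. An even team of identical aircraft admits no such law. Away from finitely many target speeds, one internal angle repairs this, and slowing one aircraft repairs it on explicit speed intervals. The results are theoretical and have not been flight tested. It remains open to find a closed form for $X$ when $n>3$, and to treat targets that stop or cross the critical speeds $p_s$.
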